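# Galerkin Stability of Variational Systems: A Converse to the Normal Coderivative Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich derived the Lipschitz-like property of solution maps to generalized equations in Asplund spaces from a normal coderivative condition and sequential normal compactness of the field. We show that the same hypotheses give more. The Lipschitzian estimate holds uniformly, with a quasi-optimal error bound, when the decision variable is restricted to any approximating sequence of affine subspaces. For strictly differentiable bases and ample parameterizations, both hypotheses are also necessary for this stronger property. In that case we compute its exact bound without coderivative normality and without restrictions on dimension. A version in which only part of the decision variable is approximated covers fields that are not sequentially normally compact. If the dual ball of the decision space is weak\* Fréchet–Urysohn, Mordukhovich's hypotheses allow all corrections of solutions to be made in one finite-dimensional subspace. In every other Asplund decision space this fails for some system.

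**Key words:** Coderivatives, Galerkin approximations, Generalized equations, Lipschitzian stability, Sequential normal compactness

## 1. Introduction

This paper concerns Lipschitzian stability of the solution map

$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(x,y)\}\tag{1.1}$$

to a parametric generalized equation with *base* $f\colon X\times Y\to Z$ and *field* $Q\colon X\times Y\rightrightarrows Z$. We fix $(\bar x,\bar y)\in\operatorname{gph}S$ and put $\bar z:=-f(\bar x,\bar y)$. The spaces $X,Y,Z$ are Asplund, and $Q$ is closed-graph around $(\bar x,\bar y,\bar z)$.

Our starting point is the stability theorem of Mordukhovich [13, Theorem 4.2]. Its first part assumes that $f$ is strictly differentiable at $(\bar x,\bar y)$, that $\nabla_xf(\bar x,\bar y)$ is surjective, and that $Q=Q(y)$ is sequentially normally compact (SNC). It states that $S$ is Lipschitz-like if

$$0\in\nabla_yf(\bar x,\bar y)^*z^*+D_N^*Q(\bar y,\bar z)(z^*)\ \Longrightarrow\ z^*=0.\tag{1.2}$$

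Necessity of (1.2) is obtained when the normal and mixed coderivatives of $S$ agree, a property called strong coderivative normality. If in addition $\dim X<\infty$, the exact Lipschitzian bound equals

$$\sup\big\{\|\nabla_xf(\bar x,\bar y)^*z^*\|\ \big|\ y^*\in D_N^*Q(\bar y,\bar z)(z^*),\ \|\nabla_yf(\bar x,\bar y)^*z^*+y^*\|\le1\big\}.\tag{1.3}$$

Without normality both statements can fail; see Example 4.4. We determine the property that these hypotheses do characterize, and the quantity that (1.3) does compute.

Let $Y_k\subset Y$ be closed affine subspaces with $\operatorname{dist}(y;Y_k)\to0$ for every $y\in Y$. We call $S$ *Galerkin stable* if for each such sequence an estimate

$$\operatorname{dist}\big(y;S(u)\cap Y_k\big)\le\ell\|x-u\|+c\operatorname{dist}(y;Y_k),\qquad y\in S(x),\tag{1.4}$$

holds near the reference point for all large $k$, with constants and neighborhoods independent of $k$. Only the decision variable is restricted; the inclusion in (1.1) is kept exact. The choice $Y_k=Y$ gives the Lipschitz-like property. We prove the following.

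1. The sufficient conditions of [13, Theorems 4.2 and 4.3] imply Galerkin stability. A strictly differentiable base may also be approximated, with derivatives in $y$ that converge only pointwise (Theorems 4.1 and 4.3).
2. Let $f$ be strictly differentiable with $\nabla_xf(\bar x,\bar y)$ surjective, and let $Q=Q(y)$. Then $S$ is Galerkin stable *if and only if* $Q$ is SNC and (1.2) holds. We find the best $\ell$ in (1.4) for every Asplund $X$; it equals (1.3) when $\dim X<\infty$. No normality is needed (Corollary 4.2).
3. The criterion and the exact bound extend to approximations that retain a given closed subspace of $Y$. Then SNC is replaced by a weaker condition (Theorem 4.1 and Example 4.5).
4. If the dual ball of $Y$ is weak\* Fréchet–Urysohn, for instance if $Y$ is reflexive or separable, Galerkin stability allows solutions to be corrected within one finite-dimensional subspace. This assumption on $Y$ is sharp (Theorem 3.5 and Example 4.6).

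Neighborhood and pointbased criteria for the ordinary Lipschitz-like property are given in [14, Chapter 4], and ample parameterizations are treated in [4]. When the retained subspace is all of $Y$, our criterion is a sequential form of these known results. In finite dimensions, Gfrerer and Outrata [9] refined the sufficient conditions by directional coderivatives, and Ma and Sun [12] strengthened the conclusion to strong regularity for $C^2$-cone reducible sets. The question studied here arises only when $\dim Y=\infty$.

The closest work in infinite dimensions concerns normal compactness. Ioffe [10, 11] used finite-dimensional subspaces in regularity criteria and identified the net version of SNC with the compactly epi-Lipschitzian property of Borwein and Strojwas [2]. Fabian and Mordukhovich [8] showed that the net and sequential versions agree in weakly compactly generated spaces but not in all Asplund spaces. Item 4 builds on these ideas. Regularity along prescribed subspaces or directions is studied in [3, 6], and regularity under approximations with small Lipschitz constants in [5]. The idea of demanding stability for *all* approximating sequences comes from the linear theory; see Arendt, Chalendar and Eymard [1]. To our knowledge, the characterization of (1.4) and its exact bound are new.

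Section 2 collects the tools. Section 3 treats general multifunctions, and Section 4 treats the systems (1.1).

We write $B_X$ for the closed unit ball of $X$. Products carry the sum norm unless stated otherwise, and $\operatorname{dist}(y;\emptyset):=\infty$. For a subspace $L\subset Y$, its annihilator is $L^\perp$, and $\|y^*\|_L$ is the norm of the restriction of $y^*$ to $L$. For a positively homogeneous multifunction $D$ we put $\|D\|:=\sup\{\|b\|\mid b\in D(a),\ \|a\|\le1\}$.

## 2. Basic Definitions and Preliminaries

Let $F\colon X\rightrightarrows Y$, $(x,y)\in\operatorname{gph}F$ and $\varepsilon\ge0$. We write $x^*\in\widehat D^*_\varepsilon F(x,y)(y^*)$ if

$$\limsup_{\operatorname{gph}F\ni(x',y')\to(x,y)}\frac{\langle x^*,x'-x\rangle-\langle y^*,y'-y\rangle}{\|x'-x\|+\|y'-y\|}\le\varepsilon.\tag{2.1}$$

Then $(x^*,-y^*)$ is an *$\varepsilon$-normal* to the graph. For $\varepsilon=0$ it is a *Fréchet normal*, and we omit the subscript. Consider sequences

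$$\varepsilon_k\to0,\qquad \operatorname{gph}F\ni(x_k,y_k)\to(\bar x,\bar y),\qquad x_k^*\in\widehat D^*_{\varepsilon_k}F(x_k,y_k)(y_k^*).\tag{2.2}$$

We use the following notions at $(\bar x,\bar y)$, as in [13].

- The *normal coderivative*: $x^*\in D_N^*F(\bar x,\bar y)(y^*)$ if $(x_k^*,y_k^*)\xrightarrow{w^*}(x^*,y^*)$ for some sequences (2.2).
- $F$ is *SNC* if, in (2.2), $(x_k^*,y_k^*)\xrightarrow{w^*}0$ implies $\|x_k^*\|+\|y_k^*\|\to0$.
- $F$ is *partially SNC* (PSNC) if, in (2.2), $x_k^*\xrightarrow{w^*}0$ and $\|y_k^*\|\to0$ imply $\|x_k^*\|\to0$.
- $F$ is *graphically regular* if $D_N^*F(\bar x,\bar y)=\widehat D^*F(\bar x,\bar y)$.

We need three standard facts about Asplund spaces; see [14, Chapter 2] and [7].

**(P1)** Every bounded sequence in the dual has a weak\* convergent subsequence.

**(P2)** (Fuzzy sum rule.) Let a convex Lipschitz function attain its minimum over a closed set $\Gamma$ at $w$, and let $\gamma>0$. Then there are a subgradient of the function and a Fréchet normal to $\Gamma$, taken at points within $\gamma$ of $w$, whose sum has norm at most $\gamma$.

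**(P3)** For every $\gamma>0$, an $\varepsilon$-normal to a closed set at $w$ lies within $\varepsilon+\gamma$ of a Fréchet normal at some point within $\gamma$ of $w$.

By (P3), one may take $\varepsilon_k=0$ in all sequential conditions and bounds of this paper.

DEFINITION 2.1. Let $E$ be a closed subspace of $Y$. An *$E$-scheme* is a sequence $Y_k=p_k+L_k$, where each $L_k$ is a closed subspace containing $E$, such that $\operatorname{dist}(y;Y_k)\to0$ for all $y\in Y$.

The mapping $F$ is *Galerkin stable modulo $E$* around $(\bar x,\bar y)\in\operatorname{gph}F$ if for every $E$-scheme there are $\ell,c\ge0$, $k_0\in\mathbb N$, and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$\operatorname{dist}\big(y;F(u)\cap Y_k\big)\le\ell\|x-u\|+c\operatorname{dist}(y;Y_k)\tag{2.3}$$

for all $x,u\in U$, $y\in F(x)\cap V$ and $k\ge k_0$. The *exact bound* $\operatorname{gal}_EF(\bar x,\bar y)\in[0,\infty]$ is the supremum over all $E$-schemes of the infimum of such $\ell$. When $E=\{0\}$ we omit $E$.

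For every scheme $\operatorname{dist}(y;L_k)\le\operatorname{dist}(y;Y_k)+\operatorname{dist}(0;Y_k)\to0$. Consequently,

$$\text{if }k_j\to\infty\text{ and }\psi_j\in L_{k_j}^\perp\text{ are bounded, then }\psi_j\xrightarrow{w^*}0.\tag{2.4}$$

For $E=Y$, Definition 2.1 gives the *Lipschitz-like* property and its exact bound $\operatorname{lip}F(\bar x,\bar y)$. Thus Galerkin stability modulo any $E$ implies that property, and $\operatorname{lip}F\le\operatorname{gal}_EF$.

## 3. Coderivative Characterizations of Galerkin Stability

In this section $X$ and $Y$ are Asplund, $E\subset Y$ is a closed subspace, and $F\colon X\rightrightarrows Y$ is closed-graph around $(\bar x,\bar y)\in\operatorname{gph}F$. The characterization rests on splitting off the part of a dual sequence that a scheme can annihilate.

DEFINITION 3.1. A bounded sequence $(x_k^*,v_k^*,\psi_k)\in X^*\times Y^*\times E^\perp$ is *admissible* for $F$ if $\psi_k\xrightarrow{w^*}0$ and (2.2) holds with $y_k^*=v_k^*+\psi_k$ for some $\varepsilon_k,x_k,y_k$. We put

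$$\lambda_E(F):=\sup\Big\{\limsup_{k\to\infty}\|x_k^*\|\ \Big|\ (x_k^*,v_k^*,\psi_k)\text{ is admissible},\ \|v_k^*\|\le1\Big\}.$$

The first lemma is the usual combination of Ekeland's principle and the fuzzy sum rule. We give the proof because we need explicit neighborhoods.

LEMMA 3.2. *Let $O\subset X\times Y$ be open with $\operatorname{gph}F\cap\operatorname{cl}O$ closed, let $L\subset Y$ be a closed subspace, and let $\ell,c\ge0$. Assume that*

$$\|x^*\|\le\ell\|y^*\|_L\quad\text{and}\quad\|y^*\|\le c\|y^*\|_L\tag{3.1}$$

*for all Fréchet normals $(x^*,-y^*)$ to $\operatorname{gph}F$ at points of $O$. Take $\ell'>\ell$, a translate $H$ of $L$, $(x,y)\in\operatorname{gph}F$ and $u\in X$, and put*

$$\rho:=\ell'\|x-u\|+(c+2)\operatorname{dist}(y;H).$$

*If $\big(u+(\rho/\ell')B_X\big)\times(y+\rho B_Y)\subset O$, then $F(u)\cap H$ contains a point within $\rho$ of $y$.*

*Proof.* Put $\Gamma:=\operatorname{gph}F\cap\operatorname{cl}O$ and
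$$\theta(x',y'):=\ell'\|x'-u\|+(c+2)\operatorname{dist}(y';H).$$
Note that $(x,y)\in\Gamma$, and fix $\eta\in(0,\ell'-\ell)$. Ekeland's principle gives $(x_1,y_1)\in\Gamma$ with $\theta(x_1,y_1)+\|y_1-y\|\le\rho$ that minimizes
$$\theta(x',y')+\eta\|x'-x_1\|+\|y'-y_1\|$$
over $\Gamma$. In particular $(x_1,y_1)\in O$. It remains to show that $x_1=u$ and $y_1\in H$.

For small $\gamma>0$, (P2) and the convex sum rule give a Fréchet normal $(x^*,-y^*)$ at a point of $O$ such that

$$\|x^*+\ell'\xi^*\|\le\eta+\gamma,\qquad\|y^*-(c+2)\zeta^*\|\le1+\gamma.$$

Here $\xi^*$ and $\zeta^*$ are subgradients of $\|\cdot-u\|$ and $\operatorname{dist}(\cdot;H)$ at points within $\gamma$ of $x_1$ and $y_1$. Since $\zeta^*\in L^\perp$, we have $\|y^*\|_L\le1+\gamma$.

If $x_1\ne u$, then $\|\xi^*\|=1$, and (3.1) gives $\ell'-\eta-\gamma\le\ell(1+\gamma)$. If $y_1\notin H$, then $\|\zeta^*\|=1$, and (3.1) gives $c+1-\gamma\le c(1+\gamma)$. Both inequalities are false for small $\gamma$. □

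THEOREM 3.3. *The mapping $F$ is Galerkin stable modulo $E$ around $(\bar x,\bar y)$ if and only if every admissible sequence satisfies*

$$\|v_k^*\|\to0\ \Longrightarrow\ \|x_k^*\|+\|\psi_k\|\to0.\tag{3.2}$$

*In that case $\operatorname{gal}_EF(\bar x,\bar y)=\lambda_E(F)$.*

*Proof. Sufficiency and the upper bound.* Assume (3.2). Let $\ell$ be either $\infty$ or a real number greater than $\lambda_E(F)$. For $j\in\mathbb N$, call a closed subspace $L\supset E$ *$j$-good* if (3.1) holds with the constants $\min\{\ell,j\}$ and $j$ at all points of the graph at distance less than $1/j$ from $(\bar x,\bar y)$. A $j$-good subspace is also $(j+1)$-good.

If $L$ is not $j$-good, take a violating normal with $\|x^*\|+\|y^*\|=1$. By the Hahn–Banach theorem, $y^*=v^*+\psi$ with $\|v^*\|=\|y^*\|_L$ and $\psi\in L^\perp\subset E^\perp$. Then $\|\psi\|\le2$, and

$$\|v^*\|<1/j\qquad\text{or}\qquad\big[\ell<\infty\ \text{ and }\ \|x^*\|>\ell\|v^*\|\big].\tag{3.3}$$

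We call $(x^*,v^*,\psi)$ a *violation of level $j$*.

*Claim. No sequence of violations $(x_i^*,v_i^*,\psi_i)$ with levels tending to infinity satisfies $\psi_i\xrightarrow{w^*}0$.*

Such a sequence and all its subsequences would be admissible. The normalization and (3.2) would give $\liminf\|v_i^*\|>0$, so the second alternative in (3.3) would hold for large $i$. Dividing by $\|v_i^*\|$ would then produce an admissible sequence showing that $\lambda_E(F)\ge\ell$ with $\ell<\infty$. This contradiction proves the claim.

Now take an $E$-scheme. By the claim and (2.4), there is $j$ such that $L_k$ is $j$-good for all $k\ge j$. Enlarging $j$ if necessary, we may apply Lemma 3.2 with $O$ the open ball of radius $1/j$ around $(\bar x,\bar y)$, with $H=Y_k$, and with any real $\ell'>\min\{\ell,j\}$. Since
$$\operatorname{dist}(y;Y_k)\le\|y-\bar y\|+\operatorname{dist}(\bar y;Y_k),$$
the inclusion required in the lemma holds for all large $k$ and all $(x,u,y)$ in a fixed neighborhood of $(\bar x,\bar x,\bar y)$. This gives (2.3) with the constants $\ell'$ and $j+2$. Hence $F$ is Galerkin stable modulo $E$, and $\operatorname{gal}_EF\le\lambda_E(F)$.

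*Necessity and the lower bound.* Let $F$ be Galerkin stable modulo $E$. By passing to subsequences, it suffices to consider admissible sequences with

$$\|x_k^*\|\to a,\qquad\|\psi_k\|\to b,\qquad\|v_k^*\|\to r.$$

Choose $d_k\in B_X$ and $h_k\in B_Y$ with $\langle x_k^*,d_k\rangle\to a$ and $\langle\psi_k,h_k\rangle\to-b$. Choose $t_k\in(0,1/k)$ so small that

$$\langle x_k^*,x-x_k\rangle-\langle y_k^*,y-y_k\rangle\le(\varepsilon_k+1/k)\big(\|x-x_k\|+\|y-y_k\|\big)\tag{3.4}$$

for all $(x,y)\in\operatorname{gph}F$ within $kt_k$ of $(x_k,y_k)$. Fix $s\in\{0,1\}$ and put

$$p_k:=y_k+st_kh_k,\qquad L_k:=\begin{cases}\ker\psi_k&\text{if }b>0,\\ Y&\text{if }b=0,\end{cases}\qquad Y_k:=p_k+L_k.$$

If $b>0$, then $\operatorname{dist}(y;L_k)=|\langle\psi_k,y\rangle|/\|\psi_k\|$ for large $k$, and this tends to $0$. Since $p_k\to\bar y$ and $L_k\supset E$, in both cases $(Y_k)$ is an $E$-scheme. It satisfies

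$$p_k\in Y_k,\qquad p_k=y_k+st_kh_k+o(t_k),\qquad\|\psi_k\|_{L_k}\to0.\tag{3.5}$$

Let $\ell,c$ be constants for which (2.3) holds for this scheme. For large $k$ there are
$$q_k\in F(x_k+t_kd_k)\cap Y_k\quad\text{with}\quad\|q_k-y_k\|\le(\ell+cs+o(1))t_k.$$
We have $q_k-p_k\in L_k$ and $\|q_k-p_k\|=O(t_k)$. Therefore (3.5) gives

$$\begin{aligned}\langle y_k^*,q_k-y_k\rangle&=\langle v_k^*,q_k-y_k\rangle+\langle\psi_k,p_k-y_k\rangle+\langle\psi_k,q_k-p_k\rangle\\&\le\big(r(\ell+cs)-sb+o(1)\big)t_k.\end{aligned}$$

Insert $(x_k+t_kd_k,q_k)$ in (3.4), divide by $t_k$, and pass to the limit. The result is

$$a+sb\le r(\ell+cs).\tag{3.6}$$

If $r=0$, the choice $s=1$ yields $a=b=0$, which proves (3.2). If $r\le1$, the choice $s=0$ yields $a\le\ell$ for every $\ell$ valid for that scheme. Hence $\lambda_E(F)\le\operatorname{gal}_EF$. □

For $E=\{0\}$ the criterion involves only the standard pointbased constructions. In separable spaces it can be tested on classical Galerkin sequences.

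COROLLARY 3.4. (i) *The mapping $F$ is Galerkin stable around $(\bar x,\bar y)$ if and only if it is SNC at this point and $D_N^*F(\bar x,\bar y)(0)=\{0\}$. If this holds and $\dim X<\infty$, then*
$$\operatorname{gal}F(\bar x,\bar y)=\|D_N^*F(\bar x,\bar y)\|.$$

(ii) *Let $Y$ be separable and infinite-dimensional, and let $\bar y\ne0$. Then Galerkin stability and its exact bound do not change if Definition 2.1 is restricted to increasing sequences of finite-dimensional linear subspaces with dense union.*

*Proof.* (i) For $E=\{0\}$, condition (3.2) says that every bounded sequence (2.2) with $y_k^*\xrightarrow{w^*}0$ satisfies $\|x_k^*\|+\|y_k^*\|\to0$. This implies both stated conditions. Conversely, (P1) and $D_N^*F(\bar x,\bar y)(0)=\{0\}$ give $x_k^*\xrightarrow{w^*}0$ for such a sequence, and then SNC applies.

Let $\dim X<\infty$. If $(x_k^*,y_k^*)\xrightarrow{w^*}(x^*,y^*)$ in (2.2), then $(x_k^*,y^*,y_k^*-y^*)$ is admissible. Thus $\lambda_{\{0\}}(F)\ge\|D_N^*F(\bar x,\bar y)\|$. For the reverse inequality, apply (P1) to an admissible sequence with $\|v_k^*\|\le1$. Along a subsequence $x_k^*$ converges in norm, and $v_k^*+\psi_k$ has a weak\* limit of norm at most one.

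(ii) The derivation of (3.6) used only (3.5). It therefore suffices to obtain (3.5), along a subsequence $(k_j)$, with spaces $Y_j=L_j$ of the stated kind. Let $(e_j)$ be dense in $Y$. Start with $Y_0=\{0\}$, and keep $\bar y\notin Y_j$ at each step.

Given $Y_{j-1}$, choose $e_j'\notin Y_{j-1}+\mathbb R\bar y$ within $1/j$ of $e_j$. Then $W:=Y_{j-1}+\mathbb Re_j'$ does not contain $\bar y$. For each $k$ choose $p_k\notin W+\mathbb R\bar y$ within $t_k/k$ of $y_k+st_kh_k$. Since $p_k\to\bar y\notin W$, the components $w$ and $\alpha$ of unit vectors $w+\alpha p_k\in W+\mathbb Rp_k$ are uniformly bounded for large $k$. Also $\|\psi_k\|_W\to0$ and $\langle\psi_k,p_k\rangle\to0$. Hence $\|\psi_k\|_{W+\mathbb Rp_k}<1/j$ for some $k=k_j>k_{j-1}$.

Put $Y_j:=W+\mathbb Rp_{k_j}$. This space does not contain $\bar y$, so the construction continues. The resulting spaces increase, have dense union, and satisfy (3.5). □

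Applied to a constant mapping, part (i) describes SNC without dual objects in every Asplund space. A closed set $\Omega$ is SNC at $\bar y\in\Omega$ if and only if for each scheme there is $c$ such that $\operatorname{dist}(y;\Omega\cap Y_k)\le c\operatorname{dist}(y;Y_k)$ for all large $k$ and all $y\in\Omega$ in a fixed neighborhood of $\bar y$.

We say that $Y$ has *property* (FU) if every point in the weak\* closure of a bounded set $N\subset Y^*$ is the weak\* limit of a sequence from $N$. This means that $B_{Y^*}$ is weak\* Fréchet–Urysohn. Weakly compactly generated spaces, in particular reflexive or separable ones, have this property because their dual balls are Eberlein compacta; see [7].

THEOREM 3.5. *Let $Y$ have property* (FU), *and let $F$ be Galerkin stable modulo $E$ around $(\bar x,\bar y)$. Then there are a finite-dimensional subspace $W\subset Y$, a number $\ell\ge0$, and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that*

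$$F(x)\cap V\subset F(u)+\ell\|x-u\|B_{E+W}\quad\text{for all }x,u\in U.\tag{3.7}$$

*The infimum of such $\ell$ over all $W,U,V$ equals $\operatorname{gal}_EF(\bar x,\bar y)$, which is therefore finite.*

*Proof.* The case $E=Y$ is immediate. Otherwise choose $e^*\in E^\perp$ and $e\in Y$ with $\langle e^*,e\rangle=1$. Fix $\ell$ as in the first part of the proof of Theorem 3.3.

Suppose that no subspace $E+W$ with $\dim W<\infty$ is $j$-good for any $j$. For each $j$ and each such $W$ containing $e$, take a violation of level $j$ with third component $\psi_{j,W}\in(E+W)^\perp$. The bounded set of all functionals $\psi_{j,W}+e^*/j$ has $0$ in its weak\* closure. By (FU), some sequence $\psi_{j_i,W_i}+e^*/j_i$ is weak\* null. Evaluating it at $e$ gives $j_i\to\infty$, and hence $\psi_{j_i,W_i}\xrightarrow{w^*}0$. This contradicts the claim in that proof.

Thus some $E+W$ is $j$-good. Lemma 3.2 with $H=y+E+W$ gives (3.7) with any constant greater than $\min\{\ell,j\}$. So the infimum in question is finite and at most $\lambda_E(F)$.

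Conversely, if (3.7) holds, then (2.1) shows that every admissible sequence satisfies
$$\|x_k^*\|\le\ell\|v_k^*+\psi_k\|_{E+W}+\varepsilon_k(1+\ell)$$
for large $k$. Here $\|\psi_k\|_{E+W}\to0$, because $\psi_k\in E^\perp$ is weak\* null and $(E+W)/E$ is finite-dimensional. Hence $\lambda_E(F)\le\ell$. □

## 4. Galerkin Stability of Variational Systems

We return to (1.1) under the standing assumptions of Section 1. Fix a closed subspace $E\subset Y$, and suppose first that $f$ is strictly differentiable at $(\bar x,\bar y)$.

A bounded sequence $(x_k^*,z_k^*,v_k^*,\psi_k)\in X^*\times Z^*\times Y^*\times E^\perp$ is *admissible for the system* if $\psi_k\xrightarrow{w^*}0$ and

$$(x_k^*,-v_k^*-\psi_k)\in\nabla f(\bar x,\bar y)^*z_k^*+\widehat D^*_{\varepsilon_k}Q(x_k,y_k,z_k)(z_k^*)\tag{4.1}$$

for some $\varepsilon_k\to0$ and $\operatorname{gph}Q\ni(x_k,y_k,z_k)\to(\bar x,\bar y,\bar z)$. Let $\Lambda_E$ be the supremum of $\limsup\|x_k^*\|$ over these sequences with $\|v_k^*\|\le1$. Our criterion requires that all admissible sequences satisfy

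$$\|v_k^*\|\to0\ \Longrightarrow\ \|x_k^*\|+\|z_k^*\|+\|\psi_k\|\to0.\tag{4.2}$$

Adapting the terminology of [4], we call the parameterization *ample* if there is a closed subspace $X_0\subset X$ such that $\nabla_xf(\bar x,\bar y)X_0=Z$ and $Q(x+d,y)=Q(x,y)$ for all $d\in X_0$ and all $(x,y)$. The setting of [13, Theorem 4.2(i)] corresponds to $X_0=X$.

We also allow errors in the base. A sequence of mappings $g_k\colon X\times Y\to Z$ is *consistent* if:

- the $g_k$ are Fréchet differentiable on a common ball around $(\bar x,\bar y)$ with uniformly bounded derivatives, and $g_k(\bar x,\bar y)\to0$;
- as $k\to\infty$ and $(x,y)\to(\bar x,\bar y)$ jointly, the operators $\nabla g_k(x,y)$ tend to zero pointwise on $X\times Y$ and in norm on $X\times E$.

The Lipschitz constants of the $g_k$ need not be small.

THEOREM 4.1. *Let $X,Y,Z$ be Asplund, let $f$ be strictly differentiable at $(\bar x,\bar y)\in\operatorname{gph}S$, and let $Q$ be closed-graph around $(\bar x,\bar y,\bar z)$.*

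(i) *If* (4.2) *holds, then $S$ is Galerkin stable modulo $E$ around $(\bar x,\bar y)$ and $\operatorname{gal}_ES(\bar x,\bar y)\le\Lambda_E$. More generally, take an $E$-scheme $(Y_k)$ and a consistent sequence $(g_k)$, and put*
$$S_k(u):=\{y\in Y_k\mid0\in f(u,y)+g_k(u,y)+Q(u,y)\}.$$
*Then there are $\ell,c\ge0$ and a neighborhood of $(\bar x,\bar x,\bar y,0)$ such that*

$$\operatorname{dist}(y;S_k(u))\le\ell\|x-u\|+c\big(\operatorname{dist}(y;Y_k)+\|z\|\big)\tag{4.3}$$

*for all large $k$ and all $(x,u,y,z)$ in that neighborhood with $z\in f(x,y)+g_k(x,y)+Q(x,y)$. If $\Lambda_E<\infty$, any $\ell>\Lambda_E$ can be used.*

(ii) *If the parameterization is ample, then* (4.2) *is also necessary for Galerkin stability modulo $E$. When it holds, $\operatorname{gal}_ES(\bar x,\bar y)=\Lambda_E$.*

(iii) *For $E=\{0\}$, condition* (4.2) *holds if and only if $Q$ is SNC at $(\bar x,\bar y,\bar z)$ and*

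$$(x^*,0)\in\nabla f(\bar x,\bar y)^*z^*+D_N^*Q(\bar x,\bar y,\bar z)(z^*)\ \Longrightarrow\ x^*=0,\ z^*=0.\tag{4.4}$$

*If $\dim X<\infty$, then*

$$\Lambda_{\{0\}}=\sup\big\{\|x^*\|\ \big|\ (x^*,-y^*)\in\nabla f(\bar x,\bar y)^*z^*+D_N^*Q(\bar x,\bar y,\bar z)(z^*),\ z^*\in Z^*,\ \|y^*\|\le1\big\}.\tag{4.5}$$

*Proof.* (i) Define
$$\Sigma_k(x,z):=\{y\in Y\mid z\in f(x,y)+g_k(x,y)+Q(x,y)\}.$$
For large $k$, the graphs of these mappings meet a fixed closed ball around $((\bar x,0),\bar y)$ in closed sets.

Let $\ell$ be either $\infty$ or a real number greater than $\Lambda_E$. We claim that there is $j$ such that

$$\|x^*\|\le\min\{\ell,j\}\|y^*\|_{L_k},\qquad\|y^*\|+\|z^*\|\le j\|y^*\|_{L_k}\tag{4.6}$$

whenever $k\ge j$ and $(x^*,-z^*)\in\widehat D^*\Sigma_k((x,z),y)(y^*)$ at a point at distance less than $1/j$ from $((\bar x,0),\bar y)$.

Suppose not. For each $j$ take an index $k_j\ge j$, a point $((x_j,z_j),y_j)$, and violating functionals with $\|x_j^*\|+\|y_j^*\|+\|z_j^*\|=1$. Write $y_j^*=v_j^*+\psi_j$ with $\|v_j^*\|=\|y_j^*\|_{L_{k_j}}$ and $\psi_j\in L_{k_j}^\perp$. Then (3.3) holds, and $\psi_j\xrightarrow{w^*}0$ by (2.4).

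Put $q_j:=z_j-(f+g_{k_j})(x_j,y_j)$, so that $q_j\to\bar z$. In (2.1) for $\Sigma_{k_j}$, substitute $z=(f+g_{k_j})(x,y)+q$ with $q\in Q(x,y)$. By strict differentiability, the local Lipschitz modulus of $f-\nabla f(\bar x,\bar y)$ at $(x_j,y_j)$ tends to zero. We obtain $\varepsilon_j\to0$ such that

$$(x_j^*,-y_j^*)\in\nabla f(\bar x,\bar y)^*z_j^*+\nabla g_{k_j}(x_j,y_j)^*z_j^*+\widehat D^*_{\varepsilon_j}Q(x_j,y_j,q_j)(z_j^*).$$

By consistency, the middle term is weak\* null, and its restriction to $X\times E$ tends to zero in norm. Subtract from it a norm-preserving extension of that restriction. What remains has the form $(0,\chi_j)$, where
$$\chi_j\in E^\perp,\qquad\chi_j\xrightarrow{w^*}0,\qquad\|\chi_j\|=O(\|z_j^*\|).$$
The subtracted term can be absorbed in $\varepsilon_j$. Hence $(x_j^*,z_j^*,v_j^*,\psi_j+\chi_j)$ is admissible for the system.

If $\|v_j^*\|\to0$ along a subsequence, then (4.2) makes $x_j^*$, $z_j^*$ and $\psi_j+\chi_j$ tend to zero in norm along it. So do $\chi_j$ and $y_j^*$, contrary to the normalization. Thus $\liminf\|v_j^*\|>0$, and the second alternative in (3.3) holds for large $j$. Division by $\|v_j^*\|$ gives $\Lambda_E\ge\ell$ with $\ell<\infty$. This contradiction proves (4.6).

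Enlarge $j$ if necessary to ensure closedness, and put $m:=\min\{\ell,j\}>0$. Give $X\times Z$ the norm $\|x\|+(j/m)\|z\|$, whose dual norm is $\max\{\|x^*\|,(m/j)\|z^*\|\}$. By (4.6), the mappings $\Sigma_k$ satisfy (3.1) with $L=L_k$ and the constants $m$ and $j$.

Apply Lemma 3.2 with $H=Y_k$, passing from the parameter $(x,z)$ to $(u,0)$. This gives (4.3) on a fixed neighborhood for all large $k$, with any coefficient greater than $m$ in front of $\|x-u\|$. The assertions about $S$ follow by taking $g_k=0$ and $z=0$.

(ii) Let $S$ be Galerkin stable modulo $E$, and take a sequence admissible for the system. We have $f(x_k,y_k)+z_k\to0$. For large $k$, the mappings $d\mapsto f(x_k+d,y_k)$ on a sufficiently small fixed ball in $X_0$ differ from the surjection $\nabla_xf(\bar x,\bar y)|_{X_0}$ by mappings with a prescribed small Lipschitz constant. The Graves theorem [4, Chapter 5] therefore gives $d_k\in X_0$ with
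$$d_k\to0\quad\text{and}\quad f(x_k+d_k,y_k)=-z_k.$$
Since $Q$ is invariant along $X_0$, we may replace $x_k$ by $x_k+d_k$ in (4.1). Now $(x_k,y_k)\in\operatorname{gph}S$.

Restrict the inequality defining (4.1) to the points $(x,y,-f(x,y))$ with $(x,y)\in\operatorname{gph}S$. Strict differentiability gives
$$x_k^*\in\widehat D^*_{\varepsilon_k'}S(x_k,y_k)(v_k^*+\psi_k)\quad\text{with }\varepsilon_k'\to0.$$
So $(x_k^*,v_k^*,\psi_k)$ is admissible for $S$, and Theorem 3.3 yields $\Lambda_E\le\operatorname{gal}_ES$.

If $\|v_k^*\|\to0$, the same theorem gives $\|x_k^*\|+\|\psi_k\|\to0$. Invariance along $X_0$ and (4.1) also give
$$\|x_k^*-\nabla_xf(\bar x,\bar y)^*z_k^*\|_{X_0}\le\varepsilon_k.$$
The adjoint of a surjection is bounded below, so $\|z_k^*\|\to0$. This proves (4.2), and (i) supplies the reverse inequality for the bound.

(iii) For $E=\{0\}$, condition (4.2) says that $x_k^*$, $z_k^*$ and $y_k^*:=v_k^*+\psi_k$ tend to zero in norm along all bounded sequences (4.1) with $y_k^*\xrightarrow{w^*}0$. Since $\nabla f(\bar x,\bar y)^*$ is bounded and weak\* continuous, this implies SNC of $Q$ and (4.4). Conversely, (P1) and (4.4) give $(x_k^*,z_k^*)\xrightarrow{w^*}0$ for such a sequence, and SNC gives convergence in norm. Formula (4.5) follows by taking weak\* limits as in Corollary 3.4(i). □

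In the setting of [13, Theorem 4.2(i)] we obtain an equivalence with no assumption of normality or compactness.

COROLLARY 4.2. *In Theorem 4.1 let $Q=Q(y)$, and let $\nabla_xf(\bar x,\bar y)$ be surjective. Then $S$ is Galerkin stable around $(\bar x,\bar y)$ if and only if $Q$ is SNC at $(\bar y,\bar z)$ and* (1.2) *holds. In that case $\operatorname{gal}S(\bar x,\bar y)=\Lambda_{\{0\}}$, and this number equals* (1.3) *if $\dim X<\infty$.*

*Proof.* Take $X_0=X$. Since $D_N^*Q(\bar x,\bar y,\bar z)(z^*)=\{0\}\times D_N^*Q(\bar y,\bar z)(z^*)$, relations (4.4) and (4.5) become (1.2) and (1.3). □

We turn to nonsmooth bases and graphically regular fields. Put

$$D(y^*):=\big\{x^*\ \big|\ (x^*,-y^*)\in D_N^*f(\bar x,\bar y)(z^*)+D_N^*Q(\bar x,\bar y,\bar z)(z^*)\text{ for some }z^*\in Z^*\big\}.$$

THEOREM 4.3. *Let $X,Y,Z$ be Asplund. Let $f$ be continuous around $(\bar x,\bar y)$ and PSNC at this point, and let $Q$ be closed-graph around $(\bar x,\bar y,\bar z)$ and SNC at this point. Assume that*

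$$(x^*,y^*)\in D_N^*f(\bar x,\bar y)(z^*)\cap\big(-D_N^*Q(\bar x,\bar y,\bar z)(z^*)\big)\ \Longrightarrow\ (x^*,y^*,z^*)=0.$$

(i) *If $D(0)=\{0\}$, then $S$ is Galerkin stable around $(\bar x,\bar y)$. If also $\dim X<\infty$, then $\operatorname{gal}S(\bar x,\bar y)\le\|D\|$.*

(ii) *Let $f$ be strictly differentiable and $Q$ graphically regular at the reference points. Then Galerkin stability of $S$, its Lipschitz-like property, and $D(0)=\{0\}$ are equivalent. If they hold and $\dim X<\infty$, then $\operatorname{gal}S(\bar x,\bar y)=\operatorname{lip}S(\bar x,\bar y)=\|D\|$.*

(iii) *In the setting of* (ii), *let $D(0)=\{0\}$ and let $Y$ have property* (FU). *Then $N:=\{y^*\mid D(y^*)\ne\emptyset\}$ is a convex cone and $r:=\dim(N\cap(-N))$ is finite. Moreover, $S$ satisfies* (3.7) *with $E=\{0\}$, some finite $\ell$, and $\dim W\le r+1$.*

*Proof.* We use the following calculus results from [13, Theorem 4.1 and the proof of Theorem 4.3]. Under the general assumptions above, $S$ is SNC at $(\bar x,\bar y)$ and $D_N^*S(\bar x,\bar y)(y^*)\subset D(y^*)$ for all $y^*$. Under the additional assumptions of (ii), equality holds and $S$ is graphically regular.

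Assertion (i) now follows from Corollary 3.4. In (ii), if $S$ is Lipschitz-like, then (2.1) gives
$$\|D\|=\|\widehat D^*S(\bar x,\bar y)\|\le\operatorname{lip}S(\bar x,\bar y)<\infty.$$
In particular $D(0)=\{0\}$. Together with (i) and $\operatorname{lip}S\le\operatorname{gal}S$, this proves (ii).

In (iii), $N$ is a convex cone by graphical regularity. The proof of Theorem 3.5 gives a finite-dimensional $W_0$ and a constant $c$ such that $\|x^*\|+\|y^*\|\le c\|y^*\|_{W_0}$ whenever $x^*\in D(y^*)$. By this bound, (P1) and graphical regularity, the restrictions of elements of $N$ to $W_0$ form a closed convex cone $K\subset W_0^*$.

If two elements of $N$ have opposite restrictions, then their sum lies in $N$ and vanishes on $W_0$, so it is zero. Thus restriction maps $N\cap(-N)$ isomorphically onto $K\cap(-K)$, and $r<\infty$.

Take a vector in the relative interior of the polar cone of $K$. Every element of $K\setminus(-K)$ is strictly negative on it. Let $W\subset W_0$ be spanned by this vector and $r$ vectors that separate the points of $K\cap(-K)$. Then $N\cap W^\perp=\{0\}$.

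It follows that (3.1) holds for $S$ near $(\bar x,\bar y)$ with $L=W$ and some constants. Otherwise there would be a sequence (2.2) with $\|x_k^*\|+\|y_k^*\|=1$ and $\|y_k^*\|_W\to0$. By (P1), a subsequence would converge weak\*, with the limit of $y_k^*$ in $N\cap W^\perp=\{0\}$. This contradicts (3.2). Lemma 3.2 with $H=y+W$ completes the proof. □

We conclude with three examples. Two use fields $Q(w)=[\varphi(w),\infty)$ with $\varphi$ Lipschitz continuous. The nonzero Fréchet normals to such a graph are the positive multiples of $(p,-1)$, where $p$ is a Fréchet subgradient of $\varphi$. In particular, these fields are SNC.

EXAMPLE 4.4. *Galerkin stability is strictly stronger than the Lipschitz-like property.* Let $X=Z=\mathbb R$, and let $Y=\mathbb R\times\ell^2$ carry the Hilbert norm. For $\sigma\ge0$ put

$$f(x,y):=-x,\qquad Q(y_0,y'):=\big[\sigma y_0-\|y'\|,\infty\big),$$

with the origin as reference point. The Fréchet subgradients of $\sigma y_0-\|y'\|$ are the vectors $(\sigma,-y'/\|y'\|)$ with $y'\ne0$. They all have norm $\sqrt{1+\sigma^2}$, while their weak limits fill $\{\sigma\}\times B_{\ell^2}$.

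Theorem 4.1 with $E=Y$ gives $\operatorname{lip}S(0,0)=(1+\sigma^2)^{-1/2}$. For $\sigma>0$, Corollary 4.2 shows that both (1.3) and $\operatorname{gal}S(0,0)$ equal $1/\sigma$. For $\sigma=0$, condition (1.2) fails, and $S$ is Lipschitz-like but not Galerkin stable.

EXAMPLE 4.5. *Controlled variational inequalities.* Let $Z$ be a Hilbert space of states, let $Y_2$ be an Asplund space of controls, and put $Y=Z\times Y_2$. Take $E=Z\times\{0\}$, so that only the control is approximated. Let $Q(x,y)=T(y_1)$ with $T$ maximal monotone. Let $f$ be strictly differentiable with $\nabla_yf(\bar x,\bar y)=(A_1,A_2)$, where $A_1$ is the sum of a coercive and a compact operator. Such a field need not be SNC, as $T=0$ shows when $\dim Z=\infty$.

Here (4.2) reduces to a condition on weak limits:

$$\Big[w_k\in\widehat D^*T(y_{1k},z_k)(z_k^*),\ \ z_k^*\rightharpoonup z^*,\ \ \|A_1^*z_k^*+w_k\|\to0,\ \ A_2^*z^*=0\Big]\ \Longrightarrow\ z^*=0,\tag{4.7}$$

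where $(y_{1k},z_k)\to(\bar y_1,\bar z)$ in $\operatorname{gph}T$.

To see this, we use the known inequality $\langle w,z^*\rangle\ge0$ for $w\in\widehat D^*T(y_1,z)(z^*)$; compare [15]. For completeness, Minty's theorem gives increments along $\operatorname{gph}T$ with $\Delta y_1+\Delta z=t(w-z^*)$, and monotonicity gives $\|\Delta y_1-\Delta z\|\le t\|w-z^*\|$. Inserting them in (2.1) and letting $t\downarrow0$ yields $\|w-z^*\|\le\|w+z^*\|$, which is the inequality.

Now assume (4.7), and take an admissible sequence with $\varepsilon_k=0$ and $\|v_k^*\|\to0$. Then $z_k^*\rightharpoonup0$ and $\limsup\langle A_1^*z_k^*,z_k^*\rangle\le0$. The assumption on $A_1$ gives $\|z_k^*\|\to0$, and (4.1) gives $\|x_k^*\|+\|\psi_k\|\to0$. Conversely, a sequence in (4.7) produces an admissible one with $\psi_k=(0,-A_2^*z_k^*)$ and $\|v_k^*\|\to0$, so (4.2) implies (4.7).

EXAMPLE 4.6. *Property* (FU) *is sharp in Theorem 3.5.* Let $Y$ be any Asplund space without (FU). After a translation, there is a bounded set $N\subset Y^*$ that has $0$ in its weak\* closure but contains no weak\* null sequence. Take the Asplund spaces $X=c_0(N)\times\mathbb R$ and $Z=\mathbb R$. For $x=(a,t)$ define

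$$\varphi(a,y):=\inf_{n\in N}\big(\langle n,y\rangle-a_n\big),\qquad f(x,y):=-t,\qquad Q(x,y):=[\varphi(a,y),\infty).$$

The reference point is the origin. The function $\varphi$ is the infimum of the bounded, norm closed family of functionals $P:=\{(-e_n^*,n)\mid n\in N\}$, where $e_n^*$ are the coordinate functionals of $c_0(N)$.

Every Fréchet subgradient $p$ of $\varphi$ at a point $w$ belongs to $P$. Indeed, given $\gamma>0$, choose $\tau>0$ such that
$$\varphi(w+h)\ge\varphi(w)+\langle p,h\rangle-\gamma\tau\quad\text{for }\|h\|\le\tau.$$
Choose $p'\in P$ with $\langle p',w\rangle\le\varphi(w)+\gamma\tau$. Then $\|p-p'\|\le2\gamma$.

Since $N$ contains no weak\* null sequence, (4.4) holds. As $Q$ is SNC, Theorem 4.1 shows that $S$ is Galerkin stable.

Suppose that (3.7) holds for $S$ with $E=\{0\}$. Fix $n\in N$ and a small $s>0$. Then $0\in S(se_n,-s)$, and $\varphi(se_n,y)=\langle n,y\rangle-s$ for all $y$ near $0$. Decreasing $t$ from $-s$ to $-s-\tau$ with small $\tau>0$, we obtain $y\in\ell\tau B_W$ with $\langle n,y\rangle\le-\tau$. Hence $\ell\|n\|_W\ge1$ for all $n\in N$. This is impossible, because $W$ is finite-dimensional and $0$ lies in the weak\* closure of $N$.
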